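# THE FREE-ENDPOINT PONTRYAGIN MAXIMUM PRINCIPLE FROM A SINGLE INCREMENT ESTIMATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the maximum principle with fixed horizon and free endpoint in the form of Barron and Jensen, where the costate is the gradient of the payoff of the frozen optimal control. Controls are measurable and take values in an arbitrary subset of $R^m$. The dynamics and running payoff are bounded and continuous, and the data are $C^1$ in the state. The state derivatives at the optimal control must have an integrable bound on each ball, as they do under the uniformity used by Barron and Jensen. Every conclusion follows from one estimate. No value function, variational equation, or Lebesgue point is needed.

The maximum principle of Pontryagin et al. [10] says that an optimal control maximizes the Hamiltonian at almost every time. Its proof is considerably harder with endpoint constraints (see [6]) than without them, and only the free-endpoint problem concerns us here. For that problem Barron and Jensen [1, Theorem 4] proved the principle with an explicit costate: the gradient $w_x$ of the payoff $w$ obtained by running the optimal control from a variable initial state. They use the viscosity property of the value function, differentiable dependence on initial data, and a lemma on the joint differentiability of $w$. A smoothing argument then gives the adjoint equation.

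Two more direct proofs are well known. One transports a needle variation along the variational equation [3, Chapter II]. The other, the simplest known to us, is the increment method of Rozonoer [11]; see [8, §6.3] for an exposition and [7, §3.2] for a quantitative version. It replaces the variational equation by an integration by parts. In its usual form, outlined at the end of §1, it must still move the gain in the Hamiltonian back to the optimal trajectory and then average at a Lebesgue point. The identification of the costate with $w_x$ is a further task.

We keep Rozonoer's integration by parts and dispense with these three steps. The control is changed only at times when a fixed value beats the optimal one by a fixed margin on a whole ball about the optimal state. The gain is then bounded below by definition, and it need not be expanded or averaged. The initial state is allowed to move in the same estimate, so the assertions about $w_x$ come from a special case.

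The individual devices have precedents. Measuring a change of control by the measure of the set where it occurs is due to Ekeland [2]. Working on the set where the maximum condition fails is a familiar way to pass from an integral to a pointwise condition, as in [5, §4.3]. The gain is evaluated on the perturbed trajectory in exact increment formulas such as that of [9], which use the gradient of $w$ off the reference trajectory. What we offer is a shorter form of the increment method, not a different method.

**1. Preliminaries.** Fix $0\le s<T$, $y\in R^n$, and a set $U\subset R^m$. A *pair* on $[\tau,T]$, where $s\le\tau\le T$, consists of a measurable control $u:[\tau,T]\to U$ and an absolutely continuous solution $x$ of

$$x'(t)=f(t,x(t),u(t))\quad\text{a.e.}\tag{1.1}$$

Its payoff is

$$P(u,x)=g(x(T))+\int_\tau^T h(t,x(t),u(t))\,dt.\tag{1.2}$$

Let $(u^*,x^*)$ maximize $P$ among the pairs on $[s,T]$ with $x(s)=y$, and write

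$$F(t,x)=f(t,x,u^*(t)),\qquad H(t,x)=h(t,x,u^*(t)).$$

Gradients are row vectors. Our hypotheses are the following.

**(A)** The functions $f$ and $h$, with values in $R^n$ and $R$, are bounded and continuous on $[0,T]\times R^n\times U$. Their derivatives $f_x$ and $h_x$ are continuous, and $g\in C^1(R^n)$.

**(B)** For each ball in $R^n$ there is $k\in L^1[s,T]$ such that $|F_x(t,x)|+|H_x(t,x)|\le k(t)$ for $x$ in that ball.

REMARK. Only (A), with $g$ bounded, is displayed in [1]. However, §2 of that paper begins by taking $F_x$ and $H_x$ to be continuous in $x$ uniformly in $t$, and this implies (B) with constant $k$. Indeed, if $|F_x(t,x)-F_x(t,x_0)|\le1$ for $|x-x_0|\le\rho$ and all $t$, then $|F_x(t,x_0)|\le 1+2\sup|f|/\rho$ by the mean value inequality. The same holds for $H$, and compactness gives a bound on each ball. Condition (B) is also automatic if $U$ is compact or if $f_x$ and $h_x$ are bounded. An example at the end of §2 shows that the theorem is false with no condition of this kind.

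We use two facts about differential equations; see [4, Chapter I].

- *Existence and uniqueness.* Let $b(t,x)$ be measurable in $t$ and Lipschitz in $x$ on each ball with an integrable constant, and let $|b(t,x)|\le a(t)(1+|x|)$ with $a\in L^1$. Then $x'=b(t,x)$ has exactly one solution on $[s,T]$ through each point.
- *Gronwall's inequality.* If $\varphi$ is continuous, $0\le k\in L^1$, and $\varphi(t)\le c+\int_\tau^t k\varphi$ on $[\tau,T]$, then $\varphi(t)\le c\exp\int_\tau^t k$.

The first fact applies to (1.1) when $u$ equals a constant on a measurable set and equals $u^*$ elsewhere. These are the only controls we shall need. Let $x(\cdot\,;\tau,\xi)$ be the trajectory of $u^*$ with $x(\tau)=\xi$, and put

$$w(\tau,\xi)=g(x(T;\tau,\xi))+\int_\tau^T H(r,x(r;\tau,\xi))\,dr.\tag{1.3}$$

The same fact provides the absolutely continuous solution $p$ of the linear adjoint equation

$$p'(t)=-p(t)F_x(t,x^*(t))-H_x(t,x^*(t)),\qquad p(T)=g'(x^*(T)).\tag{1.4}$$

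Define the *gain* of a value $v\in U$ by

$$\Gamma(t,x,v)=p(t)\,[f(t,x,v)-F(t,x)]+h(t,x,v)-H(t,x).$$

It is bounded, measurable in $t$, continuous in $(x,v)$, and zero when $v=u^*(t)$. The maximum condition says that, for almost every $t$, we have $\Gamma(t,x^*(t),v)\le0$ for all $v\in U$.

For comparison only, we outline the usual increment proof. One replaces $u^*$ by $v$ on $[t,t+\varepsilon]$ and writes the change in payoff as

$$\int_t^{t+\varepsilon}\Gamma(r,x^*,v)\,dr+\int_t^{t+\varepsilon}\Gamma_x(r,x^*,v)(x-x^*)\,dr+\text{Taylor remainders}.$$

One then (a) bounds $x-x^*$, (b) estimates the remainders, (c) estimates the second integral, and (d) divides by $\varepsilon$ and passes to the limit at a Lebesgue point. The theorem of [1] requires in addition (e) that $w_x$ exist and equal $p$ along $x^*$. Below we retain (a), and we need (b) only for the control $u^*$. Steps (c) and (d) give way to the definition (2.5) of a countable family of sets, and (e) takes one line.

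**2. The Pontryagin principle by one estimate.** For a pair $(u,x)$ on $[\tau,T]$, put

$$z=x-x^*,\qquad d=|z(\tau)|+\operatorname{meas}\{t\in[\tau,T]:u(t)\ne u^*(t)\}.$$

LEMMA 1. *Assume* (A) *and* (B). *There is a constant $C$ such that every pair with $d\le1$ satisfies*

$$|z(t)|\le Cd,\qquad \tau\le t\le T.\tag{2.1}$$

*Moreover, as $d\to0$,*

$$P(u,x)-w(\tau,x^*(\tau))=p(\tau)z(\tau)+\int_\tau^T\Gamma(t,x(t),u(t))\,dt+o(d).\tag{2.2}$$

PROOF. Let $M=\sup|f|$. All the trajectories in question lie in the ball $|x|\le|y|+1+MT$; take $k$ from (B) for this ball. Almost everywhere, $|z'|\le k|z|$ where $u=u^*$, and $|z'|\le2M$ elsewhere. Gronwall's inequality gives (2.1) with $C=(1+2M)\exp\int_s^Tk$.

Put $L(t,x)=p(t)F(t,x)+H(t,x)$, so that $p'=-L_x(t,x^*)$. By the product rule,

$$(pz)'+h(t,x,u)-H(t,x^*)=\Gamma(t,x,u)+\big[L(t,x)-L(t,x^*)-L_x(t,x^*)z\big].\tag{2.3}$$

By (2.1), the bracket is $o(d)$ for each fixed $t$, and its absolute value is at most $2Cd(1+\max|p|)k(t)$. Its integral is therefore $o(d)$, by dominated convergence along any sequence of pairs with $d\to0$. Likewise $p(T)z(T)=g(x(T))-g(x^*(T))+o(d)$. Integrating (2.3) over $[\tau,T]$ gives (2.2). $\square$

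We first vary the initial state and leave the control alone.

COROLLARY 2. *Assume* (A) *and* (B). *For every $t\in[s,T]$, the function $w(t,\cdot)$ is differentiable at $x^*(t)$, with gradient $p(t)$. For $t\le r\le T$, the derivative $X(r,t)$ of $\xi\mapsto x(r;t,\xi)$ at $\xi=x^*(t)$ exists, and*

$$w_x(t,x^*(t))=g'(x^*(T))X(T,t)+\int_t^T h_x(r,x^*(r),u^*(r))X(r,t)\,dr.\tag{2.4}$$

PROOF. For $u=u^*$ the gain vanishes, and (2.2) is the first assertion:

$$w(t,\xi)-w(t,x^*(t))=p(t)(\xi-x^*(t))+o(|\xi-x^*(t)|).$$

Optimality has not been used. We may therefore apply this assertion with $r$ for $T$, with $h=0$, and with a coordinate function for $g$. This shows that $X(r,t)$ exists. Now differentiate (1.3) to obtain (2.4). Differentiation under the integral is allowed because, by (2.1), the difference quotients of the integrand are bounded by $Ck(r)$. $\square$

Next we vary the control and leave the initial state alone. Let $D$ be a countable dense subset of $U$. For $v\in D$ and $j=1,2,\dots$, put

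$$S(v,j)=\{t\in[s,T]:\ \Gamma(t,x^*(t)+\zeta,v)\ge1/j\ \text{ whenever }|\zeta|<1/j\}.\tag{2.5}$$

These sets are measurable, since it is enough to test rational $\zeta$. By the continuity of $\Gamma$ in $(x,v)$, they cover all the times at which the maximum condition fails. So it suffices to show that each of them is null.

Suppose that $S(v,j)$ has positive measure. For small $\varepsilon>0$, choose $\theta$ so that $E=S(v,j)\cap[s,\theta]$ has measure $\varepsilon$. Let $u=v$ on $E$ and $u=u^*$ elsewhere, and let $x$ be the trajectory of $u$ from $(s,y)$. Then $d\le\varepsilon$, so (2.1) gives $|x-x^*|<1/j$ once $\varepsilon$ is small. By optimality, (2.2), and (2.5),

$$0\ \ge\ P(u,x)-P(u^*,x^*)=\int_E\Gamma(t,x(t),v)\,dt+o(\varepsilon)\ \ge\ \frac{\varepsilon}{j}+o(\varepsilon).$$

This is impossible for small $\varepsilon$. Together with Corollary 2, the contradiction establishes the following.

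**THEOREM 3.** *Let $(u^*,x^*)$ be optimal for the initial state $(s,y)$, and assume* (A) *and* (B). *With $w$ defined by* (1.3), *the gradient $p(t)=w_x(t,x^*(t))$ exists for every $t\in[s,T]$. It is absolutely continuous, solves the adjoint problem* (1.4), *and is given by* (2.4). *For almost every $t\in[s,T]$,*

$$\max_{v\in U}\{p(t)f(t,x^*(t),v)+h(t,x^*(t),v)\}=p(t)f(t,x^*(t),u^*(t))+h(t,x^*(t),u^*(t)).\qquad\square$$

REMARK. Since Corollary 2 does not use optimality, $w_x$ solves the adjoint equation along every trajectory of $u^*$. This is the result obtained by smoothing at the end of [1].

REMARK. The estimates use neither continuity in $t$ nor derivatives at any control other than $u^*$. Thus it is enough that $f,h$ be bounded, measurable in $t$, and continuous in $(x,u)$, and that $g,F,H$ be $C^1$ in $x$ with (B). Carathéodory's existence theorem [4, §I.5] then supplies a trajectory for the perturbed control, and its uniqueness is immaterial. The principle is known under weaker hypotheses still, by more elaborate methods [12].

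We close with two points about the statement printed in [1].

First, its version of (2.4) has $\partial x^*(r;s,y)/\partial y=X(r,s)$ in place of $X(r,t)$. This is a misprint, and the remark following Lemma 2 of [1] has the correct form. Since $X(r,s)=X(r,t)X(t,s)$, the printed right side equals $w_x(t,x^*(t))X(t,s)$. For example, if $n=1$, $f=g=\sin x$, $h=0$, and $y=0$, it equals $e^{T-s}$, whereas $w_x(t,0)=e^{T-t}$.

Second, (B) cannot simply be omitted. Take $n=1$, $[s,T]=[0,1]$, $y=0$, $U=R$, $f=g=0$, and

$$h(t,x,u)=\sin(ux)-\min\{1,(tu-1)^2\}.$$

Condition (A) holds. Every trajectory from $(0,0)$ is identically zero and has payoff at most $0$, so $u^*(t)=1/t$, $t>0$, is optimal. But $w(t,\xi)=\int_t^1\sin(\xi/r)\,dr$, and $w_x(t,0)=-\log t$ is unbounded, hence not absolutely continuous on $[0,1]$. The uniformity in $t$ used in [1] must therefore be read as a hypothesis. Read in that way, and with the misprint corrected, Theorem 4 of [1] is contained in Theorem 3.

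#### BIBLIOGRAPHY

1. E. N. Barron and R. Jensen, *The Pontryagin maximum principle from dynamic programming and viscosity solutions to first-order partial differential equations*, Trans. Amer. Math. Soc. **298** (1986), 635–641.
2. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
3. W. H. Fleming and R. W. Rishel, *Deterministic and stochastic optimal control*, Springer-Verlag, New York, 1975.
4. J. K. Hale, *Ordinary differential equations*, 2nd ed., Krieger, Huntington, N.Y., 1980.
5. A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647 (2019).
6. A. Korytowski, *A simple proof of the maximum principle with endpoint constraints*, Control Cybernet. **43** (2014), no. 1.
7. Q. Li, L. Chen, C. Tai, and W. E, *Maximum principle based algorithms for deep learning*, J. Mach. Learn. Res. **18** (2018); arXiv:1710.09513.
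8. B. S. Mordukhovich, *Variational analysis and generalized differentiation* II: *Applications*, Springer-Verlag, Berlin, 2006.
9. N. Pogodaev and M. Staritsyn, *Super-duality and necessary optimality conditions of order "infinity" in optimal control theory*, arXiv:2502.01274 (2025).
10. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The mathematical theory of optimal processes*, Interscience, New York, 1962.
11. L. I. Rozonoer, *L. S. Pontryagin's maximum principle in the theory of optimum systems*. I, Automat. Remote Control **20** (1959), 1288–1302.
12. H. J. Sussmann, *A very non-smooth maximum principle with state constraints*, Proc. 44th IEEE Conference on Decision and Control, 2005.
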